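# Forgetfulness of a Quantum Channel with One Qubit of Memory Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recognizing whether a finite-dimensional quantum channel with memory, given by a Choi matrix with entries in $\mathbb Q(i)$, forgets its initial state. We show that the problem is decidable when the inputs to different channel uses are separable. When entangled inputs are admitted, it is undecidable even if the memory is a single qubit, the input dimension being part of the instance. The main ingredient is a channel whose one memory qubit carries a bit without error only while the input is a zero-energy state of a prescribed spin chain. Moreover, no algorithm that always halts can distinguish forgetful channels of classical capacity near zero from forgetful channels of classical capacity near one, even with five qubits of memory.

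## I. Introduction

We consider a quantum channel with memory, that is, a completely positive trace-preserving map

$$\mathcal N:\mathfrak D(\mathcal H_{\mathsf A}\otimes\mathcal H_{\mathsf S})\to\mathfrak D(\mathcal H_{\mathsf B}\otimes\mathcal H_{\mathsf S})$$

with input $\mathsf A$, output $\mathsf B$, and a memory $\mathsf S$ that is passed from each use to the next. Write $\mathcal N^{\boxtimes k}$ for $k$ consecutive uses. Following Cao and Vontobel [1], the classical capacity is

$$\mathrm C(\mathcal N)=\limsup_{k\to\infty}\frac1k\sup_{\mathcal E,\mathcal D}\mathrm I(\mathcal E,\mathcal N^{\boxtimes k},\mathcal D),\tag{1}$$

where $\mathrm I$ is the information rate obtained by using an ensemble $\mathcal E$ and a measurement $\mathcal D$ on successive blocks of length $k$.

Much of the theory of these channels assumes that the initial state of the memory is eventually forgotten. Cao and Vontobel estimate the information rate for $k=1$ under this assumption, which they need only for separable inputs. The capacity bound of Bowen, Devetak, and Mancini [2] and the coding theorems of Kretschmann and Werner [3] need it for entangled inputs; the channel is then called *forgetful*. It is noted in [1] that the first assumption need not imply the second, and that computing (1) lies well beyond estimating a single rate.

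For a classical finite-state-machine channel (FSMC), one can test the corresponding assumption and then compute the capacity to any accuracy. In this paper, we ask whether the same can be done for quantum channels. We obtain three answers.

- For separable inputs, the assumption is decidable in every dimension (Theorem 2).
- Forgetfulness is undecidable for channels with one qubit of memory and arbitrary finite input dimension. This holds even among channels that satisfy the assumption for separable inputs (Theorem 9). The memory dimension is the least possible, since a one-dimensional memory is always forgetful.
- For every $\varepsilon\in(0,1/2)$, no algorithm that always halts separates the forgetful channels with $\mathrm C\le\varepsilon$ from the forgetful channels with $\mathrm C\ge1-\varepsilon$. A memory of dimension 29 suffices (Theorem 10).

The closest earlier result on forgetfulness is due to Kretschmann and Werner [3, Sec. V]. They show that it can be certified by a norm inequality at some finite length. Our result implies that this length has no computable bound. In contrast, when a single map on a $d$-dimensional memory is iterated without inputs, $d^2$ steps settle whether it mixes [7]. Exact forgetting after finitely many steps is studied in [8].

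The closest earlier result on capacity is due to Elkouss and Pérez-García [9], who show that the capacity of general FSMCs is uncomputable. Their channels have long-term memory, and the difficulty disappears for indecomposable FSMCs. We show that forgetfulness does not restore an algorithm of the classical kind. The recent uncomputability theorem in [10] concerns a different quantity, the quantum capacity of memoryless channels.

Our main construction is inspired by Aharonov *et al.* [11], who test a large maximally entangled state with a constant amount of communication. It also uses teleportation [12] with postselection. The new point is that one qubit can do three things at once: test the entanglement, announce a successful teleportation, and carry a further bit without error.

The rest of the paper has the following structure. Section II reviews the classical case. Section III gives the definitions and treats separable inputs. Section IV constructs the one-qubit channel. Section V proves undecidability, and Section VI treats capacity. Section VII gives an example with a classical memory. Section VIII concludes.

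### A. Further references

A survey of quantum channels with memory is given in [4].

Section V needs an auxiliary statement about spin chains, which we prove in full. Its method is the fixed-point construction of Durand, Romashchenko, and Shen [13], combined with Post's encoding of machines by rewriting rules [14]. Other undecidable properties of chains appear in [15].

Noetherian arguments like the one in Section III have been used for frustration-free lattice models [16] and for matrix products [17]. The comparison of small acceptance and rejection probabilities in Section VI follows [18] and [9].

### B. Notations

- Sans-serif letters denote quantum systems. All Hilbert spaces are finite-dimensional, and $\mathfrak D(\mathcal H)$ is the set of density operators on $\mathcal H$.
- Tensor factors on which an operator or a subspace condition acts trivially are omitted.
- A channel is presented to an algorithm by its dimensions and its Choi matrix, with entries in $\mathbb Q(i)$.
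- The halting time of a Turing machine $M$ on empty input is $T(M)\in\{1,2,\dots,\infty\}$.
- Logarithms are binary, and $h_2$ is the binary entropy function.

## II. Review of Classical Finite-State Machine Channels: Indecomposability and Capacity

Consider an FSMC with $K$ states and rational transition probabilities. It is indecomposable if and only if, for some $n\le2^{K^2}$, every input word of length $n$ admits a final state that is reachable from all initial states [6], [5, Sec. 4.6]. Hence indecomposability is decidable.

Let $\underline{\mathrm C}_n$ and $\overline{\mathrm C}_n$ be the largest mutual information per symbol over $n$ uses, for the worst and the best initial state, respectively. For an indecomposable FSMC,

$$\underline{\mathrm C}_n-\frac{\log K}{n}\le\mathrm C\le\overline{\mathrm C}_n+\frac{\log K}{n},$$

and both bounds converge to $\mathrm C$ [5, Sec. 4.6]. Thus there is an algorithm that halts on every FSMC and approximates the capacity of every indecomposable one.

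## III. Quantum Channels with Memory and their Indecomposability

### A. Two Notions of Forgetting

Let $\mathcal T_n=\operatorname{tr}_{\mathsf B_1^n}\circ\,\mathcal N^{\boxtimes n}$. This map takes the inputs and the initial memory to the final memory.

**Definition 1.** Put

$$f_n(\mathcal N)=\max_{\rho,\alpha,\beta}\tfrac12\operatorname{tr}\bigl|\mathcal T_n(\rho\otimes\alpha)-\mathcal T_n(\rho\otimes\beta)\bigr|,$$

where $\alpha,\beta\in\mathfrak D(\mathcal H_{\mathsf S})$ and $\rho\in\mathfrak D(\mathcal H_{\mathsf A}^{\otimes n})$. Let $s_n(\mathcal N)$ be the same maximum with $\rho$ fully separable across the $n$ uses. We call $\mathcal N$ *forgetful* if $f_n\to0$, and *separably indecomposable* if $s_n\to0$.

The first notion is the indecomposability of [2], taken uniformly over inputs. For finite-dimensional memory it is equivalent to the forgetfulness of [3, Sec. V]. The second notion implies that every single-use ensemble and local measurement induce an indecomposable quantum-state channel in the sense of [1].

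### B. A Test for Separable Inputs

We use three standard facts. Coordinate projections of products of complex projective varieties preserve Zariski-closedness. Descending chains of Zariski-closed sets stabilize [19]. The first-order theory of the real field is decidable [20].

**Theorem 2.** *It is decidable whether a given channel is separably indecomposable.*

*Proof.* By convexity, $s_n$ is attained at pure initial states and a pure product input. A product input acts on the memory by a composition of channels. The difference of two states at trace distance $\eta$ is $\eta$ times another difference of two states. Hence $s_{n+m}\le s_ns_m$, and $s_n\to0$ if and only if $s_n<1$ for some $n$.

Let $K_j$ be Kraus operators of $\mathcal T_1$. Let $Z_0$ be the set of pairs $(V,W)$ of nonzero subspaces of $\mathcal H_{\mathsf S}$. It is a finite disjoint union of products of Grassmannians. Write $(V,W)\to(V',W')$ if some nonzero $a\in\mathcal H_{\mathsf A}$ satisfies

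$$K_j(a\otimes V)\subseteq V',\qquad K_j(a\otimes W)\subseteq W'\qquad\text{for all }j.\tag{2}$$

Let $Z_{n+1}$ be the set of successors of elements of $Z_n$.

We have $s_n=1$ if and only if $Z_n$ contains a pair of orthogonal subspaces. In one direction, take the supports of the two memory states along an optimal input. In the other, take the inputs along a path to the orthogonal pair, and any two pure states in the initial pair of subspaces.

Condition (2) is Zariski-closed in $(a,V,W,V',W')$, with $a$ in projective space. By induction, every $Z_n$ is closed. Since $Z_1\subseteq Z_0$, the sets decrease. Thus $Z_{m+1}=Z_m$ for some $m$, and the recursion gives $Z_n=Z_m$ for all $n\ge m$. The channel is therefore separably indecomposable if and only if $Z_m$ contains no orthogonal pair.

Finally, represent subspaces by their orthogonal projectors. The first condition in (2) becomes

$$\operatorname{tr}\bigl[(I-P_{V'})\,\mathcal T_1(|a\rangle\langle a|\otimes P_V)\bigr]=0,$$

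and likewise for the second. Both "$Z_{m+1}=Z_m$" and "$Z_m$ contains an orthogonal pair" are then first-order sentences over the reals with rational coefficients. Find $m$ using the first sentence and decide the second. ∎

## IV. Spin Chains and their Verification with One Qubit

Let $h$ be a projector on $\mathbb C^D\otimes\mathbb C^D$, where $D\ge2$. Let $\ell(h)\in\{1,2,\dots,\infty\}$ be the supremum of the lengths $n$ for which some nonzero $\varphi\in(\mathbb C^D)^{\otimes n}$ satisfies

$$h_{t,t+1}\varphi=0,\qquad1\le t<n.$$

We call such a vector a *zero-energy state*. In this section we construct a channel $\mathcal N_h$ that is forgetful exactly when $\ell(h)<\infty$.

### A. The Channel

The memory is a qubit with basis $|{\uparrow}\rangle,|{\downarrow}\rangle$. The input at time $t$ consists of a data register $\mathsf H_t$ with space $\mathbb C^D$ and two key registers $\mathsf K'_t,\mathsf K_t$, each with space $\mathbb C^4\otimes\mathbb C^D$. The intended state of $\mathsf K_t\mathsf K'_{t+1}$ is proportional to

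$$\Omega=\sum_{i=1}^4|i\rangle|i\rangle\otimes\omega,\qquad\omega=\sum_{u=1}^D|u\rangle|u\rangle.$$

One use of the channel has three steps.

1. Toss a fair coin $c_t\in\{\text{send},\text{test}\}$.
2. *Decode* a bit from the memory and $\mathsf K'_t$, also using $\mathsf H_t$ if $c_t=\text{test}$. This bit is the channel output.
3. *Encode* the same bit into the new memory using $\mathsf K_t$, also using $\mathsf H_t$ if $c_t=\text{send}$.

Everything else is discarded.

To specify the encoder and the decoder, let $J$ be the $D\times D$ all-ones matrix, and set

$$\tau=\frac{\operatorname{diag}(1,\dots,D)}{4D},\qquad\sigma=\frac{I+J/D}{8},$$

$$F=\frac{2\tau}{I+\tau^2},\quad\bar F=\frac{I-\tau^2}{I+\tau^2},\quad G=\frac{2\sigma}{I+\sigma^2},\quad\bar G=\frac{I-\sigma^2}{I+\sigma^2}.$$

These matrices are rational, symmetric, and positive definite. They satisfy

$$F^2+\bar F^2=G^2+\bar G^2=I,\qquad F,G\le\tfrac12I,\qquad\bar F,\bar G\ge\tfrac{15}{17}I.$$

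A matrix commuting with $F$ is diagonal, and a matrix commuting with $G$ commutes with $J$. Hence only scalars commute with both.

Define pairs $(P_{bj},Q_{bj})$ by the following table.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $b=1$ | none | $(I,F)$ | $(\bar F,\bar G)$ | $(G,I)$ | none |
| $b=0$ | $(0,I)$ | $(F,-I)$ | $(\bar F^{-1},-\bar G^{-1})$ | $(I,-G)$ | $(I,0)$ |

For each of the eight entries, put

$$E_{bj}=|{\uparrow}\rangle\langle j|\otimes P_{bj}+|{\downarrow}\rangle\langle j+1|\otimes Q_{bj},$$

$$\iota_{bj}v=|{\uparrow},j\rangle\otimes P_{bj}v+|{\downarrow},j+1\rangle\otimes Q_{bj}v,$$

omitting terms with a zero coefficient. The operator $E_{bj}$ maps the key $\mathsf K$ to the memory and a residual copy of $\mathbb C^D$. The map $\iota_{bj}$ embeds $\mathbb C^D$ into the space of $\mathsf S\mathsf K'$.

Let $V_{bj}$ be the range of $\iota_{bj}$. These eight subspaces are mutually orthogonal, because $P_{1j}P_{0j}+Q_{1j}Q_{0j}=0$ for $j=1,2,3$. Thus $V_0=\bigoplus_jV_{0j}$ and $V_1=\bigoplus_jV_{1j}$ are orthogonal complements.

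**Encoder.** Bit 1 is encoded with the Kraus operators $E_{11},E_{12},E_{13}$. Bit 0 is encoded with $Y_j^{1/2}E_{0j}$ for $0\le j\le4$. Here $Y_j$ acts on $\mathsf H$ and the residual register, which are then discarded, and

$$Y_2=\begin{cases}\dfrac{|\omega\rangle\langle\omega|}{2D},&c=\text{send},\\[1mm]0,&c=\text{test},\end{cases}$$

$$Y_1=I-\bar F^{-1}Y_2\bar F^{-1},\quad Y_3=I-\bar G^{-1}Y_2\bar G^{-1},\quad Y_0=I-FY_1F,\quad Y_4=I-GY_3G.$$

The matrices $F,\bar F,G,\bar G$ act on the residual register. For $c=\text{test}$, none of the $Y_j$ involves $\mathsf H$.

Since $\frac12(17/15)^2<1$, we have $0<Y_1,Y_3\le I$, and therefore $Y_0,Y_4\ge\frac34I$. The last four defining equations say exactly that $\sum_jE_{0j}^\dagger Y_jE_{0j}=I$. Also $\sum_jE_{1j}^\dagger E_{1j}=I$. Both encodings are thus trace-preserving.

**Decoder.** Let $W$ be the orthogonal complement of $(\iota_{02}\otimes I)\ker h$ inside $V_{02}\otimes\mathbb C^D$, where the last factor is $\mathsf H$. The decoder is the binary measurement whose effect for bit 0 is

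$$\Lambda=\begin{cases}P_{V_0},&c=\text{send},\\P_{V_0}-\frac12P_W,&c=\text{test}.\end{cases}$$

The square roots $Y_j^{1/2}$ disappear under the partial trace. Hence, if $h$ has entries in $\mathbb Q(i)$, so does the Choi matrix of $\mathcal N_h$, and it is computable from $h$.

### B. One Link

The $t$-th *link* is the encoder at time $t$ followed by the decoder at time $t+1$. It uses $\mathsf K_t\mathsf K'_{t+1}$. It also uses $\mathsf H_t$ if $c_t=\text{send}$, and $\mathsf H_{t+1}$ if $c_{t+1}=\text{test}$. Once the coins are fixed, different links use disjoint input registers.

Let $M_b$ be the effect on these registers for decoding 0 when $b$ was encoded. Put $\Delta=M_0-M_1$.

**Lemma 3.** *For all values of the two coins, the spectrum of $\Delta$ lies in $(-1,1]$. Its fixed vectors are the vectors $\Omega\otimes\varphi$, where $\varphi\in\ker h$ if the coins are (send, test), and $\varphi$ is an arbitrary vector of the data registers otherwise.*

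*Proof.* Since $0\le M_b\le I$, the equation $\Delta\psi=\psi$ says that both bits are decoded correctly with certainty. The equation $\Delta\psi=-\psi$ says that both are inverted with certainty.

If the decoder returns $b'$ with certainty, the image of $\psi$ under every Kraus operator of the encoder lies in $V_{b'}$. For $j\ne2$, the factor $Y_j^{1/2}$ can be dropped from this condition, since it is invertible and acts on discarded registers.

The resulting conditions do not involve the data registers. We may therefore expand $\psi$ in a basis of those registers and treat one coefficient at a time. Write this coefficient as a $4\times4$ array of $D\times D$ matrices $\psi_{ik}$, with rows belonging to $\mathsf K$ and columns to $\mathsf K'$.

The vector $E_{bj}\psi$ has component $U_k=P_{bj}\psi_{jk}$ at $|{\uparrow},k\rangle$ and component $U'_k=Q_{bj}\psi_{j+1,k}$ at $|{\downarrow},k\rangle$. It lies in $V_{b'}$ if and only if

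$$U_kP_{b'k}^{-1}=U'_{k+1}Q_{b'k}^{-1}\qquad(k=1,2,3),\tag{3}$$

together with $U_4=U'_1=0$ when $b'=1$.

*The eigenvalue $-1$.* Here $E_{0j}\psi\in V_1$ for $j\ne2$. By (3), a vector in $V_1$ vanishes if all its $\uparrow$ components vanish, or if all its $\downarrow$ components vanish. Taking $j=0$ and then $j=1$ shows that rows 1 and 2 of the array vanish. Taking $j=4$ and then $j=3$ gives the same for rows 4 and 3. Hence $\psi=0$.

*The eigenvalue $1$.* The conditions $E_{1j}\psi\in V_1$ give $\psi_{j4}=\psi_{j+1,1}=0$ for $j=1,2,3$. By (3), they also show that $\psi_{jk}=0$ if and only if $\psi_{j+1,k+1}=0$. Thus all off-diagonal blocks vanish. The diagonal blocks $X_i=\psi_{ii}$ satisfy

$$X_1=FX_2F^{-1},\qquad\bar FX_2\bar F^{-1}=\bar GX_3\bar G^{-1},\qquad GX_3G^{-1}=X_4.$$

The conditions $E_{01}\psi,E_{03}\psi\in V_0$ give

$$FX_1F^{-1}=X_2,\qquad X_3=GX_4G^{-1}.$$

So $X_2$ commutes with $F^2$, and hence with $F$ and $\bar F$. Likewise, $X_3$ commutes with $G$ and $\bar G$. All four blocks are therefore equal. They commute with both $F$ and $G$, so they are scalar. This proves that $\psi=\Omega\otimes\varphi$.

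It remains to determine which $\varphi$ occur. Since all matrices in the table are symmetric,

$$E_{bj}\Omega=\sum_u|u\rangle\otimes\iota_{bj}|u\rangle,$$

where the first factor is the residual register. Thus the branch $(b,j)$ sends $\Omega\otimes\varphi$ into $V_{bj}$. It is decoded correctly with certainty unless $(b,j)=(0,2)$ and the coins are (send, test).

In that case, $Y_2^{1/2}$ projects $\mathsf H_t$ and the residual register onto $\omega$. This leaves a nonzero multiple of $(\iota_{02}\otimes I)\varphi$ on $\mathsf S\mathsf K'_{t+1}\mathsf H_{t+1}$. As $\iota_{02}$ is injective, this vector is orthogonal to $W$ exactly when $\varphi\in\ker h$. ∎

### C. Many Links

**Lemma 4.** *Suppose that $\ell=\ell(h)<\infty$. Let $\Theta_t=\Delta_t$ for all $t$, or let $\Theta_t=(I+\Delta_t)/2$ for all $t$. There is $\gamma<1$ such that, for all $n$ and all values of $c_1,c_n$,*

$$\bigl\|\mathbb E[\Theta_1\otimes\cdots\otimes\Theta_{n-1}\mid c_1,c_n]\bigr\|\le\gamma^{\lfloor(n-1)/(\ell+2)\rfloor}.$$

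*Proof.* First let $n=\ell+3$. The operator is an average of Hermitian contractions. If its norm is one, some $\psi\ne0$ is an eigenvector of every term, with a common eigenvalue $\pm1$.

Each term is a tensor product of operators with spectrum in $(-1,1]$. Hence the eigenvalue is $1$, and each factor fixes $\psi$.

For every $t\in\{2,\dots,\ell+1\}$, some term has $(c_t,c_{t+1})=(\text{send},\text{test})$. Lemma 3 gives $h_{t,t+1}\psi=0$. So the $\ell+1$ registers $\mathsf H_2,\dots,\mathsf H_{\ell+2}$ admit a zero-energy state, contradicting the definition of $\ell$. Let $\gamma<1$ be the largest of the four norms obtained from the choices of $c_1,c_n$.

For general $n$, condition on the coins at times $1,\ 1+(\ell+2),\ 1+2(\ell+2),\dots$, and on all coins after the last of these times. The complete blocks of $\ell+2$ links now have independent coins and disjoint registers. The conditional expectation is their tensor product with a contraction, which gives the bound. ∎

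**Theorem 5.** *The channel $\mathcal N_h$ has one qubit of memory and the following properties.*

a) *$f_n(\mathcal N_h)\ge1/2$ whenever $2\le n\le\ell(h)$.*

b) *If $\ell(h)<\infty$, then $f_n(\mathcal N_h)\to0$ exponentially.*

c) *$\mathcal N_h$ is separably indecomposable.*

*In particular, $\mathcal N_h$ is forgetful if and only if $\ell(h)<\infty$.*

*Proof.* Fix the coins and an effect $0\le O\le I$ on the final memory. Let $O_t(b)$ be the corresponding effect on the remaining input registers, given that the bit decoded at time $t$ is $b$. Since the links use disjoint registers,

$$O_t(b)=M_b\otimes O_{t+1}(0)+(I-M_b)\otimes O_{t+1}(1).$$

Consequently,

$$O_t(0)-O_t(1)=\Delta_t\otimes\bigl(O_{t+1}(0)-O_{t+1}(1)\bigr).$$

Let $\Lambda_\alpha$ be the effect of the first decoder on its input registers when the initial memory is $\alpha$. For an input $\rho$, the probabilities of $O$ under $\alpha$ and $\beta$ differ by

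$$\operatorname{tr}\Bigl(\rho\;\mathbb E\bigl[(\Lambda_\alpha-\Lambda_\beta)\otimes\Delta_1\otimes\cdots\otimes\Delta_{n-1}\otimes(O_n(0)-O_n(1))\bigr]\Bigr).\tag{4}$$

The two end factors have norm at most one and depend only on $c_1$ and $c_n$, respectively. Lemma 4 proves b).

For a), put a zero-energy state on the data registers and a normalized $\Omega$ on every $\mathsf K_t\mathsf K'_{t+1}$. Put $|1\rangle\otimes v$ on each of $\mathsf K'_1$ and $\mathsf K_n$, where $v$ is a unit vector. By Lemma 3, every $\Delta_t$ fixes this input. Take $\alpha=O=|{\downarrow}\rangle\langle{\downarrow}|$ and $\beta=|{\uparrow}\rangle\langle{\uparrow}|$.

We have $|{\downarrow},1\rangle\otimes v\in V_{00}$, while $|{\uparrow},1\rangle\otimes v\in V_{01}\oplus V_{11}$. The first factor of (4) therefore contributes the squared norm of the projection of the latter vector onto $V_{11}$, namely

$$\langle v|(I+F^2)^{-1}|v\rangle\ge4/5.$$

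At the other end, encoding 1 never produces $\downarrow$. Encoding 0 produces it with effect $\langle v|Y_0|v\rangle\ge\frac34I$. Thus (4) is at least $3/5$.

For c), suppose that $s_2=1$. Then (4), with $n=2$, has absolute value one for a pure product input. As in Lemma 4, this input must be fixed by $\Delta_1$. By Lemma 3, it has the entangled factor $\Omega$ on $\mathsf K_1\mathsf K'_2$, a contradiction. Hence $s_2<1$, and $s_n\to0$ by submultiplicativity. ∎

## V. Forgetfulness and its Undecidability

We now need projectors for which finiteness of $\ell(h)$ expresses halting. The chain has no boundary conditions, so a computation must be forced in every sufficiently long piece of it. This is the purpose of the fixed-point method of [13].

### A. Rewriting Systems

**Definition 6.** A *rewriting system* $\mathcal R$ consists of a finite alphabet $\Sigma$, a set of *dead* letters, and a symmetric relation $ab\leftrightarrow cd$ on $\Sigma^2$, whose elements are called *moves*. Two words are *equivalent* if moves on adjacent letters transform one into the other. A word is *alive* if no equivalent word contains a dead letter. We write $\lambda(\mathcal R)$ for the supremum of the lengths of alive words.

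Every factor of an alive word is alive.

Given $\mathcal R$, let $h$ be the projector on $\mathbb C^\Sigma\otimes\mathbb C^\Sigma$ whose kernel consists of the functions that are constant along moves and vanish on pairs containing a dead letter. This projector is rational. For $n\ge2$, the common kernel of the $h_{t,t+1}$ is spanned by the indicators of the equivalence classes of alive words. Therefore

$$\ell(h)=\lambda(\mathcal R)\qquad\text{whenever }\lambda(\mathcal R)\ge1.\tag{5}$$

Suppose now that $\Sigma=\{0,1\}^m$, and that the dead letters are the strings beginning with 1. A *routine* for $\mathcal R$, with block length $L>m$, is a deterministic machine on tape cells $1,\dots,2L$ with the following properties.

- Its tape alphabet $\Gamma$ has a map $\pi:\Gamma\to\{0,1\}$.
- Its state determines the head position, and each step moves the head to an adjacent cell. The initial state $q_{\rm in}$ is at cell 1.
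- From every configuration it reaches a unique final state, located at cell 2L. Its *result* is the pair of strings then read through $\pi$ in cells $1,\dots,m$ and $L+1,\dots,L+m$.
- Two initial tapes that differ only in cell 1 have results that are equal or related by a move. Every move of $\mathcal R$ arises in this way.

**Lemma 7.** *Given a routine for $\mathcal R$, the system $\mathcal R'$ constructed below satisfies*

$$L\,\lambda(\mathcal R)\le\lambda(\mathcal R')\le L\,(\lambda(\mathcal R)+4).$$

*Proof.* **Letters.** An *idle* letter is a pair $(i,b)$ with position $i\in\{1,\dots,L\}$ and bit $b$. The only dead letter is $(1,1)$.

A *busy* letter is a triple $(j,x,\mu)$ with position $j\in\{1,\dots,2L\}$ and tape symbol $x\in\Gamma$. The mark $\mu$ is $\triangleleft$, $\triangleright$, $*$, or a nonfinal state $q$ located at cell $j$. We exclude $\triangleright$ at position 1 and $\triangleleft$ at position $2L$. The final state is represented by $*$ at position $2L$.

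A *session* is a word of busy letters with consecutive positions starting at 1, of one of two forms:

- a *running* session has length $2L$ and marks $\triangleleft\cdots\triangleleft\,q\,\triangleright\cdots\triangleright$;
- a *closing* session has length at most $2L$ and marks $\triangleleft\cdots\triangleleft\,*$.

A word is *proper* if it is a concatenation of sessions and idle letters whose positions, modulo $L$, form complete blocks $1,\dots,L$.

A pair of letters is *legal* if its positions are consecutive modulo $L$ and one of the following holds.

- (i) The first letter is idle, has mark $*$, or has position $2L$; and the second is idle or has position 1.
- (ii) Both letters are busy, their positions are consecutive integers, and their marks are $\triangleleft\triangleleft$, $\triangleleft q$, $\triangleleft*$, $q\triangleright$, or $\triangleright\triangleright$.

**Moves.** We take the following moves and their reverses. A change of a single letter may be made next to any unchanged neighbor.

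1. Replace an illegal pair by two dead letters.
2. Perform a step of the routine on the two cells involved.
3. Replace $(j-1,x',\triangleleft)(j,x,*)$ by $(j-1,x',*)(j',\pi(x))$, where $j'\equiv j\pmod L$. Also replace $(1,x,*)$ by $(1,\pi(x))$.
4. Change the tape symbol of a letter marked $q_{\rm in}$.
5. Flip the bit of an idle letter whose position exceeds $m$.

Moves 2–5 preserve properness in both directions.

Define the *value* of a proper word as follows. Finish all its sessions by forward moves 2 and 3, and read the first $m$ bits of each block. This is well defined because sessions are disjoint and the routine is deterministic and always terminates. Moves 2, 3, and 5 preserve the value. Move 4 changes it by at most one move of $\mathcal R$.

**A proper word is alive if and only if its value is alive.** Suppose that the value is alive. A proper word containing $(1,1)$ has a dead letter in its value. Hence moves 2–5 never produce a dead letter. They never produce an illegal pair either, so move 1 is never available in either direction. The word is alive.

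Conversely, proper words with the same value are equivalent, by moves 2, 3, and 5. Every move of $\mathcal R$ can then be simulated by passing to a word with a suitable initial session and applying move 4. A dead letter of $\mathcal R$ appears as $(1,1)$ once all sessions are finished. So a word whose value is not alive is not alive.

**The bounds.** Writing an alive word of $\mathcal R$ in idle letters gives the lower bound.

An alive word of $\mathcal R'$ has only legal pairs. Of two consecutive block boundaries in it, at most one precedes a letter of position $L+1$. At any other block boundary, the pair is of type (i). Delete at most $2L$ letters from each end to cut at such boundaries. Each maximal run of busy letters joined by pairs of type (ii) is now a session, so the remaining word is proper. Its value is alive, which gives the upper bound. ∎

### B. A System that Simulates Itself

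We use the recursion theorem [21] in its usual constructive form: a machine may first print its own description and then run a prescribed procedure on that description and its input. If the procedure has an explicit polynomial time bound, so does the resulting one-tape machine.

**Proposition 8.** *From a Turing machine $M$ one can compute a rational projector $h$ such that $\ell(h)\ge T(M)$, and such that $\ell(h)<\infty$ if $M$ halts.*

*Proof.* Put $L_m=2^{\lceil\sqrt m\rceil}$. For a one-tape machine $e$, let $\mathcal R(e,m)$ have alphabet $\{0,1\}^m$, with the strings beginning with 1 as dead letters. It has the move $ab\leftrightarrow cd$ whenever $e$ accepts $abcd$ or $cdab$ within $L_m$ steps.

When $L_m\ge4m+1$, this system has the following routine with block length $L_m$.

1. Read a bit $s$ from cell 1 and a string $abcd$ from the next $4m$ cells.
2. Erase two further tape tracks and copy $abcd$ to both.
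3. Run $e$ on one copy for at most $L_m$ steps.
4. Using the other copy, write the result $cd$ if $s=1$ and $e$ has accepted, and $ab$ otherwise.

The state stores the head position, a state of $e$, and a bounded number of flags and counters of $O(\log L_m)$ bits. One counter counts all steps. If it reaches a bound that no run from $q_{\rm in}$ attains, it sends the machine to its final state. This ensures termination from every configuration. The conditions on results follow from step 4.

The letters of the system in Lemma 7 are thus tuples of total length $O(\sqrt m+|e|)$ bits. For $m$ beyond a bound computable from $e$, pad them to length $m-1$. Encode the dead letter by $1^{m-1}$ and the other letters by strings beginning with 0. Declare all strings beginning with 1 dead, and all pairs containing an unused string illegal. This does not change $\lambda$.

Call the resulting system $\mathcal R'(e,m)$. Its moves can be recognized in time polynomial in $m+|e|$, using comparisons, counter updates, and the transition table of $e$.

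By the recursion theorem, we can compute a machine $e$ that accepts $abcd\in\{0,1\}^{4n}$ precisely when

- $M$ halts within $n$ steps, or
- $\mathcal R'(e,n+1)$ is defined and has the move $ab\leftrightarrow cd$.

The running time of $e$ has a computable polynomial bound. Choose $n_0\ge2$ such that, for all $n\ge n_0$, this bound is at most $L_n$ and $\mathcal R'(e,n+1)$ is defined. Write $\lambda_n=\lambda(\mathcal R(e,n))$, which is at least 1, and $T=T(M)$.

For $n_0\le n<T$ we have $\mathcal R(e,n)=\mathcal R'(e,n+1)$. Lemma 7 gives

$$2\lambda_{n+1}\le\lambda_n\le L_{n+1}(\lambda_{n+1}+4).$$

If $T=\infty$, it follows that $\lambda_{n_0}=\infty$.

If $2n_0<T<\infty$, then $\mathcal R(e,T)$ has all possible moves, so $\lambda_T=1$. It follows that

$$T\le2^{T-n_0}\le\lambda_{n_0}<\infty.$$

In both cases, take the projector associated with $\mathcal R(e,n_0)$ and apply (5).

The remaining case, $T\le2n_0$, is detected by running $M$. There we use the letters $1,\dots,T$ and one dead letter, and let every pair other than the pairs $(i,i+1)$ move to a dead pair. This system has $\lambda=T$. ∎

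### C. The Main Theorem

**Theorem 9.** *From a Turing machine $M$ one can compute a separably indecomposable channel $\mathcal N$, with one qubit of memory and a rational Choi matrix, such that*

- *$\mathcal N$ is forgetful if and only if $M$ halts, and*
- *$f_n(\mathcal N)\ge1/2$ for $2\le n\le T(M)$.*

*Hence forgetfulness is undecidable for channels with one qubit of memory and arbitrary finite input dimension. Among the forgetful ones, the least $n\ge2$ with $f_n<1/2$ is not bounded by any computable function of the length of the channel's description.*

*Proof.* Apply Theorem 5 to the projector of Proposition 8. A computable bound as in the last sentence would give a computable bound on $T(M)$ for halting machines. ∎

## VI. The Capacity of Forgetful Channels

We next combine the preceding construction with a switch that opens only after a very long time.

**Theorem 10.** *Let $0<\varepsilon<1/2$. There is no algorithm that halts on every channel with memory dimension 29 and binary classical output, answers "low" on every forgetful such channel with $\mathrm C\le\varepsilon$, and answers "high" on every forgetful such channel with $\mathrm C\ge1-\varepsilon$.*

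The input dimension is again part of the instance. In particular, any algorithm that approximates the capacity of every forgetful channel within $1/4$ has no computable bound on its running time. Otherwise, stopping it at that bound would contradict the theorem for $\varepsilon=1/8$.

We use two standard facts.

- No decidable set contains all machines that halt with output 1 and none that halt with output 0 [22].
- From a machine $M$ one can compute a Post correspondence instance that is solvable if and only if $M$ halts with output 1 [21].

A Post correspondence instance is a finite list of pairs $(u_g,v_g)$ of words over $\{1,2\}$. A solution is a nonempty word $w$ of indices for which the concatenations $u_w$ and $v_w$ agree.

*Proof.* Choose a rational $\delta\in(0,1/2)$ with $\delta+h_2(\delta)\le\varepsilon$. Fix a machine $M$ and its correspondence instance.

**The switch.** Write $[u]$ for the base-three value of a word over $\{1,2\}$. This value determines the word. Define integer matrices on $\mathbb C^4$ by

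$$R_g(z_1,z_2,z_3,z_4)=\bigl(z_1,\ 3^{|u_g|}z_2+[u_g]z_1,\ 3^{|v_g|}z_3+[v_g]z_1,\ z_1\bigr).$$

Applying them to $e_1$ along a nonempty word $w$ gives $(1,[u_w],[v_w],1)$. Choose a rational $\kappa>0$ with $\kappa R_g^\dagger R_g\le I$ for all $g$.

The switch has the seven-dimensional space

$$\mathbb C^4\oplus\mathbb C|\text{wait}\rangle\oplus\mathbb C|\text{open}\rangle\oplus\mathbb C|\text{shut}\rangle.$$

Each step first measures which summand it occupies. The states open and shut never change. There are two kinds of commands.

- Command $g$ applies $\rho\mapsto\kappa R_g\rho R_g^\dagger$ on $\mathbb C^4$ and sends the missing trace to wait. It leaves wait unchanged.
- Command $\#$ sends $\mathbb C^4$ to shut with effect $\frac12|e_2-e_3\rangle\langle e_2-e_3|$, and to open with effect $\frac\delta2|e_4\rangle\langle e_4|$. The remaining outcome, and the state wait, lead to $e_1$.

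Starting from $e_1$, a round $w\#$ with $w$ nonempty shuts and opens the switch with respective probabilities

$$\tfrac12\kappa^{|w|}\bigl([u_w]-[v_w]\bigr)^2\qquad\text{and}\qquad\tfrac\delta2\kappa^{|w|}.\tag{6}$$

An empty round does neither.

If the instance has no solution, the second probability in (6) is at most $\delta$ times the first. Summing over rounds, every command sequence opens the switch with probability at most $\delta$.

If $w$ is a solution, then $r=\lceil2\kappa^{-|w|}\delta^{-2}\rceil$ repetitions of $w\#$ open it with probability at least $1-e^{-1/\delta}\ge1-\delta$. In this case, put

$$k_0=1+r(|w|+1),\qquad k=\lceil k_0/\delta\rceil.$$

**The chain.** Let $M'$ be the following machine. It runs $M$. If $M$ outputs 0, it halts. If $M$ outputs 1, it searches for a solution $w$, computes $k$, runs for $k$ further steps, and halts. Let $h$ be the projector that Proposition 8 assigns to $M'$. Then $\ell(h)<\infty$ for either output, and $\ell(h)\ge k$ for output 1.

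**The channel.** Its memory space is

$$(\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^7)\oplus\mathbb C|\bot\rangle.$$

The three factors hold the qubit of Section IV, a stored classical bit, and the switch. Each use begins by measuring whether the memory is in $\bot$.

The input consists of the registers of Section IV, a classical data bit $x$, and a classical command. The command is either a switch command or "reset". The coin, encoder, and decoder are those of Section IV. To *reload* means to draw a fresh uniform bit, store it, and encode it into the qubit. The channel acts as follows.

1. On reset, discard the memory, put the switch in $e_1$, reload, and output 0.
2. Otherwise, if the memory is in $\bot$, leave it there and output 0.
3. Otherwise, decode. If the result differs from the stored bit, go to $\bot$ and output 0.
4. Otherwise, apply the switch command and reload. Output $x$ if the switch is open, and 0 if it is not.

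The Choi matrix is rational and can be computed from $M$, whether or not $M$ halts.

**Forgetfulness.** Suppose that $M$ halts with output 0 or 1. Condition on the $n$ measured commands. If they include a reset, the final memory is independent of the initial one.

Suppose that they include no reset. A link reproduces its fresh bit with effect

$$\tfrac12(M_0+I-M_1)=\tfrac12(I+\Delta).$$

By Lemma 4, the probability of not ending in $\bot$ is at most

$$\eta_n=\gamma^{\lfloor(n-1)/(\ell(h)+2)\rfloor},$$

for every input and every initial memory. Thus $f_n\le\eta_n\to0$.

**Capacity for output 0.** For the output at time $t$ to be 1, either the memory has avoided $\bot$ without any reset, or the switch has opened since the last reset. The probability is at most $\eta_t+\delta$ for every input. The entropy of the first $n$ outputs is therefore at most $nh_2(\delta)+o(n)$. Since the outputs are classical, (1) gives $\mathrm C\le h_2(\delta)\le\varepsilon$.

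**Capacity for output 1.** Use blocks of length $k$. Start each block with a reset, and then repeat $w\#$. Supply a zero-energy state on the data registers and $\Omega$ on every link inside the block. By Lemma 3, the memory never enters $\bot$.

Choose the data bits independently and uniformly. After the first $k_0$ uses of a block, each output equals its data bit with probability at least $1-\delta$. Independence of the data bits and Fano's inequality give

$$\mathrm C\ge\frac{k-k_0}{k}\bigl(1-h_2(\delta)\bigr)\ge1-\varepsilon.$$

Both capacity bounds hold for every initial memory. An algorithm as in the statement would therefore separate the machines with output 0 from those with output 1, which is impossible. ∎

## VII. Example: A Classical Memory with Eight States

Theorem 9 also holds when the qubit is replaced by a classical memory with eight states, whose transitions are driven by measurements of the input. Thus entanglement between inputs causes undecidability even when the memory has no coherence.

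Take key registers with space $\mathbb C^D$, and let $\Omega=\omega$. Put $\Pi_1=|1\rangle\langle1|$. Let $\Pi_2$ and $\Pi_3$ project onto the span of the vectors $|u\rangle+|u+1\rangle$ with $u<D$ odd and even, respectively. A matrix commuting with $\Pi_1$ has $|1\rangle$ as an eigenvector. If it also commutes with $\Pi_2$ and $\Pi_3$, then $|2\rangle,\dots,|D\rangle$ are successively eigenvectors with the same eigenvalue. So only scalars commute with all three projectors.

The memory states are "sent", "rest", and the six pairs $(i,o)\in\{1,2,3\}\times\{0,1\}$. Keep the three steps of Section IV-A, with the following encoder and decoder.

- To encode 1, choose $i$ uniformly, measure $\Pi_i$ on $\mathsf K$, and store $i$ together with the outcome $o$.
- To encode 0 when the coin is send, measure $|\omega\rangle\langle\omega|/D$ on $\mathsf H\mathsf K$ and store "sent" on success. In every other case, encode 0 as "rest".
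- To decode $(i,o)$, measure $\Pi_i$ on $\mathsf K'$. Return 1 if the outcome is $o$, and a fair bit otherwise.
- To decode "sent" when the coin is test, measure $h$ on $\mathsf K'\mathsf H$ and return a fair bit on outcome 1. In every other case, decode "sent" and "rest" as 0.

Here $M_0\ge I/2$, so $\Delta\ge-I/2$. Bit 1 is transmitted with certainty exactly when each coefficient matrix of the key state commutes with all $\Pi_i$, that is, when the keys are in the state $\omega$. Given this, the outcome "sent" teleports $\mathsf H_t$ to $\mathsf K'_{t+1}$. For the coins (send, test), bit 0 is therefore transmitted with certainty exactly when the data lie in $\ker h$. For the other coins it always is.

This proves Lemma 3 for the new channel. Lemma 4 and parts b) and c) of Theorem 5 follow without change.

For part a), put $|1\rangle$ on $\mathsf K'_1$ and use the initial memory states "rest" and $(1,1)$. They are decoded as 0 and 1, and the final memory reveals the bit. Hence $f_n=1$ for $2\le n\le\ell(h)$.

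## VIII. Conclusion

We have studied whether the usual hypothesis on the memory of a quantum channel can be checked. It can be checked for separable inputs, which is the setting of the information-rate estimates in [1]. For entangled inputs it cannot, even when the memory is one qubit. Moreover, assuming forgetfulness does not give a capacity algorithm with a computable time bound.

Two questions remain open. Our input dimension grows with the instance, so the results do not settle forgetfulness when the input and memory dimensions are both fixed. Also, Theorem 10 leaves open whether the classical capacity of forgetful channels can be approximated by an algorithm that is allowed to run forever on other channels.
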